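# The worst-case rate of geometric convergence in average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

## 0. Abstract

Undiscounted value iteration in a finite Markov decision process is known to converge geometrically whenever it converges. We determine how slow this convergence can be when there are $N\ge3$ states and all positive transition probabilities are at least $\varepsilon\le\frac12$. No chain structure or aperiodicity is assumed. The worst ultimate convergence rate is $1-\Theta(\varepsilon^{N-1})$, with absolute implied constants. For $\varepsilon$ below an absolute constant we find it exactly: it is the root of an explicit equation, and equals $1-(\frac12+O(\varepsilon))\varepsilon^{N-1}$. For two-player games with perfect information, in contrast, the worst rate is doubly exponentially close to one as a function of $N$.

## 1. Introduction

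Schweitzer and Federgruen [10] proved that convergence of undiscounted value iteration, when it takes place, is always geometric. Zijm [11] found a short proof which also bounds the ultimate rate independently of the starting vector. His proof uses blocks of up to $2^N$ steps. In terms of a lower bound $\varepsilon$ for the positive transition probabilities it gives the rate $(1-\varepsilon^{2^N})^{2^{-N}}$.

Later work gives geometric bounds under additional assumptions, such as a unique optimal policy that is unichain and aperiodic [9]. There are also bounds for modified iterations [7, 12], and for reachability problems [4, 6], where exponents linear in $N$ are familiar. The general question is already nontrivial with a single policy. For a primitive stochastic matrix, Coles and Pavlov [1] recently obtained the rate $1-\varepsilon^{12N}/(4N^3)$. In this paper we obtain the optimal bound for general decision processes: up to an absolute constant in the gap for all $\varepsilon$, and exactly for small $\varepsilon$.

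Let $S=\{1,\dots,N\}$ be the state space and $K$ a finite action space. Action $k$ in state $i$ yields a reward $r_i^k$ and leads to state $j$ with probability $p_{ij}^k$. Throughout, $0<\varepsilon\le\frac12$, and each $p^k_{ij}$ is either $0$ or at least $\varepsilon$. Value iteration is the recursion

$$v_i(n+1)=\max_{k\in K}\Big\{r_i^k+\sum_jp_{ij}^kv_j(n)\Big\},\qquad i\in S. \tag{1}$$

As in [10, 11], we assume that

$$e(n)=v(n)-ng^*-w^*\longrightarrow0 \tag{2}$$

for some vector $w^*$, where $g^*$ is the maximal gain vector. The *rate* of a sequence of vectors $x(n)$ is $\limsup\|x(n)\|^{1/n}$, with $\|\cdot\|$ the sup-norm. Let $\rho(N,\varepsilon)$ be the supremum of the rate of $e$ over all such processes and all $v(0)$ for which (2) holds.

For $N\ge3$ put

$$F(z)=(1-\varepsilon)\Big[\sum_{j=0}^{N-3}\varepsilon^jz^{2\lfloor j/2\rfloor+2}+\frac{\varepsilon^{N-2}z^{2\lfloor N/2\rfloor}}{1-\varepsilon^2z^2}\Big]. \tag{3}$$

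On $[1,1/\varepsilon)$ this function increases from $F(1)=1-\varepsilon^{N-1}/(1+\varepsilon)$ to infinity. Let $z_*$ be the root of $F(z)=1$ in this interval, and let $\lambda_*=1/z_*$.

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all $N\ge3$.*

*(a) For every $\varepsilon\le\frac12$,*
$$1-\tfrac12\varepsilon^{N-1}\le\lambda_*\le\rho(N,\varepsilon)\le1-c\,\varepsilon^{N-1}.$$

*(b) For $\varepsilon\le\varepsilon_0$,*
$$\rho(N,\varepsilon)=\lambda_*=1-\big(\tfrac12+O(\varepsilon)\big)\varepsilon^{N-1},$$
*and the supremum is attained by a process with two actions.*

Here and below, the constants implied by $O(\cdot)$ are absolute. In particular they do not depend on $N$.

For games with perfect information, replace $\max_k$ in (1) by $\max_k\min_l$, where $l$ also ranges over a finite set and the data depend on $(k,l)$. Define $\rho_G(N,\varepsilon)$ as before, over all sequences satisfying (2) for some $g^*,w^*$.

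**Theorem 2.** *Let $N\ge3$, $\varepsilon\le\frac12$ and $L=\binom{N-1}{\lfloor (N-1)/2\rfloor}$. Then*
$$(1-\varepsilon^{L-1})^{1/L}\le\rho_G(N,\varepsilon)\le(1-\varepsilon^{2^N})^{2^{-N}}.$$

The upper bound in Theorem 2 is Zijm's argument carried over to games. The lower bound shows that his exponent $2^N$ is then correct up to a factor $O(\sqrt N)$. Doubly exponential behaviour of value iteration was known for games with simultaneous moves [5].

Section 2 reduces Theorem 1 to strongly connected processes. Section 3 proves the general bound, and shows that for small $\varepsilon$ a nearly extremal process has a rigid form, which we call a ladder. Section 4 treats ladders and completes the proof. Games are considered in Section 5.

## 2. Reduction of the value-iteration equations

We begin with the reduction used in [10, 11]. Write $p_i^k$ for the row $(p_{ij}^k)_j$. By (1),

$$e_i(n+1)=\max_k\big\{n(p_i^kg^*-g_i^*)+(r_i^k+p_i^kw^*-w_i^*-g_i^*)+p_i^ke(n)\big\}.$$

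For each $k$, the sum of the first two terms is either identically zero or eventually of one sign and bounded away from zero. Since $e(n)\to0$, only actions of the first kind are maximizing for large $n$. After a shift of time it therefore suffices to study

$$x(n+1)=Tx(n),\qquad (Tx)_i=\max_{p\in B_i}px,\qquad x(n)\to0, \tag{4}$$

where each $B_i$ is a nonempty finite set of probability rows with positive entries at least $\varepsilon$.

Let $G$ be the graph with an arc $i\to j$ if $p_j>0$ for some $p\in B_i$. A *closed class* is a strongly connected component of $G$ without outgoing arcs. The restriction of $x$ to a closed class again satisfies a recursion of the form (4). We write $x^\pm=\max(\pm x,0)$.

**Lemma 1.** *Let $\lambda\ge1-\frac12\varepsilon^{N-1}$. If $x$ has rate at most $\lambda$ on every closed class, then $x$ has rate at most $\lambda$.*

**Proof.** We first prove an auxiliary statement. Let $Y=\{i_1,\dots,i_m\}$ be a proper subset of $S$. Suppose nonempty sets $B'_{i_l}\subset B_{i_l}$ are given, such that each row in $B'_{i_l}$ gives positive probability to $S\setminus\{i_l,\dots,i_m\}$. Suppose also that $u(n)\ge0$ satisfies $u_i(n+1)\le\max_{p\in B_i'}pu(n)$ for $i\in Y$. We claim that if $u$ has rate at most $\lambda$ outside $Y$, then it has rate at most $\lambda$.

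Put $t_l=\sum_{j=m-l+1}^m\varepsilon^{-j}$ and $t_0=0$. Let $t$ be the vector equal to $t_l$ at $i_l$ and to $0$ outside $Y$. For $p\in B'_{i_l}$,
$$pt\le\varepsilon t_{l-1}+(1-\varepsilon)t_m=t_l-1\le(1-1/t_m)t_l .$$
Hence $\omega(n)=\max_lu_{i_l}(n)/t_l$ satisfies $\omega(n+1)\le(1-1/t_m)\omega(n)+\max_{i\notin Y}u_i(n)$. The claim follows because $t_m\le2\varepsilon^{-(N-1)}$.

Now take for $Y$ the states outside the closed classes, ordered by their distance to these classes. Let $B_i'$ consist of one row containing the first arc of a shortest path. The claim shows that $x^-$ has rate at most $\lambda$.

Next let $Z$ be the set of states that are recurrent for some matrix $P$ with $i$-th row in $B_i$ for all $i$. If $\pi$ is a stationary distribution of such a matrix, then $\pi x(n+1)\ge\pi Px(n)=\pi x(n)$. Hence $\pi x(n)\le0$, which gives $\pi_ix_i^+(n)\le\pi x^-(n)$. So $x^+$ has rate at most $\lambda$ on $Z$.

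Every nonempty $Y'\subset S\setminus Z$ contains a state all of whose rows give positive probability to $S\setminus Y'$; otherwise $Y'$ would meet $Z$. Removing such states one at a time orders $Y=S\setminus Z$ as required, with $B_i'=B_i$. Apply the claim to $u=x^+$. ∎

If $G$ is strongly connected, its states split into cyclic classes, and every arc leads from one class to the next. The following lemma uses the classical device of rescaling at record times.

**Lemma 2.** *Let $G$ be strongly connected, and let the rate of $x$ exceed $\mu>0$. Then there are vectors $\xi(n)$, $n\le0$, with $\xi(n)=T\xi(n-1)$ and $\|\xi(n)\|\le\mu^n$, such that $\xi(0)$ is nonconstant on some cyclic class.*

**Proof.** The sequence $\mu^{-n}\|x(n)\|$ is unbounded. Let $n_1<n_2<\cdots$ be the times at which it exceeds all earlier values. By a diagonal argument, $x(n_j+n)/\|x(n_j)\|$ converges along a subsequence for every $n\le0$. The limit $\xi(n)$ satisfies the recursion and the bound, and $\|\xi(0)\|=1$.

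The maximum of $x(n)$ over a cyclic class is at least the maximum of $x(n+1)$ over the preceding class. Iterating and using $x(n)\to0$, we see that it is nonnegative. Likewise the minimum is nonpositive. The vector $\xi(0)$ inherits both properties, so it is nonconstant on any class on which it does not vanish. ∎

## 3. Strongly connected processes

For $i\ge2$, call an arc $i\to j$ a *descent* if $j<i$ and $i-j$ is odd. Call all other arcs leaving a state $i\ge2$ *rare*. The system (4), with $N\ge3$, is a *ladder* if:

- the only arc leaving state $1$ is $1\to2$;
- for $2\le i<N$ there is exactly one rare arc leaving $i$, namely $i\to i+1$;
- at least one rare arc leaves $N$;
- every row gives total probability less than $2\varepsilon$ to rare arcs.

The rare arcs leaving $N$ are called *flips*. They are the only arcs that preserve the parity of the state.

**Lemma 3.** *There are absolute constants $c_1,\varepsilon_1>0$ with the following properties. Let $G$ be strongly connected with $N\ge2$, let the rate of $x$ exceed $\sigma>0$, and put $\eta=2(1-\sigma)$.*

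*(a) We have $\eta\ge c_1\varepsilon^{N-1}$.*

*(b) If $N\ge3$, $\varepsilon\le\varepsilon_1$ and $\eta\le\varepsilon^{N-1}$, then the system is a ladder after renumbering the states.*

The proof is an energy estimate along paths, in the spirit of [2, 3]. Here it is applied to the entire history of each state.

**Proof.** *Step 1: an energy inequality.* Take $\xi$ from Lemma 2, with $\mu>\sigma$. Let $C(i)$ be the cyclic class of $i$. Put
$$y_i(n)=\sigma^{-n}\Big(\max_{j\in C(i)}\xi_j(n)-\xi_i(n)\Big)\quad(n\le0),\qquad y_i(n)=0\quad(n>0).$$
The $y_i$ are nonnegative elements of $\ell^2(\mathbb Z)$, not all zero. Rescale them so that $\max_i\|y_i\|_2=1$. By construction,

$$\text{for every } n,\text{ each cyclic class contains a state } j \text{ with } y_j(n)=0. \tag{5}$$

Let $U$ be the unitary shift, $(Uy)(n)=y(n+1)$. For $p\in B_i$ the recursion gives $\sigma Uy_i\le\sum_jp_jy_j$ pointwise. Consequently $\sum_jp_j\langle y_j,Uy_i\rangle\ge\sigma\|y_i\|_2^2$. Define
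$$a_i=1-\|y_i\|_2^2,\qquad \ell_{ij}=\|y_j-Uy_i\|_2 .$$
Since $a_j+\ell_{ij}^2=1+\|y_i\|_2^2-2\langle y_j,Uy_i\rangle$, we obtain

$$\sum_jp_j(a_j+\ell_{ij}^2)\le a_i+\eta,\qquad p\in B_i. \tag{6}$$

*Step 2: numbering the states.* By (6), every state $i$ has an outgoing arc with $a_j+\ell_{ij}^2\le a_i+\eta$. Start from a state with $a_i=0$ and follow such arcs until a state repeats. Number the states so that this walk is
$$1\to2\to\cdots\to s\to i_0,\qquad i_0\le s.$$
The walk ends in a cycle of length $q=s-i_0+1$. We have $a_j\le(j-1)\eta$ for $j\le s$, and the sum of $\ell^2$ over the $s$ arcs of the walk is at most $s\eta$.

Number the remaining states so that each $j>s$ receives an arc from a state with a smaller number, its *parent*. Call any such numbering *admissible*. For $2\le j\le s$ the parent is $j-1$.

For $s\le j\le N$ put $\theta_j=\eta\varepsilon^{-(j-s)}$ and $D_j=\eta+\max_{i\le j}a_i$. Then $D_s\le s\eta$, and (6) gives $D_{j+1}\le D_j/\varepsilon+\eta$. Hence

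$$D_j\le(s+2\varepsilon)\theta_j,\qquad a_{i'}+\ell_{ii'}^2\le D_j/\varepsilon\quad\text{for every arc }i\to i'\text{ with }i\le j. \tag{7}$$

Write $y=y_1$, so that $\|y\|_2=1$. Let $\varphi(j)$ be the depth of $j$ in the tree of parents, and let $\psi(j)\in\{0,\dots,q-1\}$ be its residue modulo $q$. We claim that for $s\le J\le N$,

$$Q_J:=\sum_{j\le J}\|y_j-U^{\psi(j)}y\|_2=O\big(s^3\sqrt{\theta_J}\big). \tag{8}$$

The norm $\|y_j-U^{\varphi(j)}y\|_2$ is at most the sum of $\ell$ along the tree path to $j$. For $j\le s$ this sum is at most $s\sqrt\eta$, by the Cauchy–Schwarz inequality. By (7), the tree arc into $j>s$ has $\ell^2\le2s\theta_j$. Since $\theta_{j+1}\ge2\theta_j$, it follows that
$$\sum_{j\le J}\|y_j-U^{\varphi(j)}y\|_2=O\big(s^2\sqrt{\theta_J}\big).$$
Both $U^{i_0-1}y$ and $U^sy$ lie within $s\sqrt\eta$ of $y_{i_0}$, so

$$\|U^qy-y\|_2\le2s\sqrt\eta. \tag{9}$$

Replacing $\varphi$ by $\psi$ therefore adds at most $2J^2s\sqrt\eta$ to the sum. Finally, $J^2\le s^2(J-s+1)^2=O(s^22^{(J-s)/2})$. This proves (8).

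*Step 3: proof of (a).* For an arc $i\to j$, let $m_{ij}$ be the residue of $\psi(i)+1-\psi(j)$ modulo $q$. Let $H$ be the subgroup of $\mathbb Z_q$ generated by these residues, with elements represented in $\{0,\dots,q-1\}$. By (7)–(9),
$$\|U^{m_{ij}}y-y\|_2\le\ell_{ij}+2Q_N+2s\sqrt\eta=O\big(s^3\sqrt{\theta_N/\varepsilon}\big).$$
Each $m\in H$ is a sum of fewer than $q\le s$ generators. Using (9) again, we get $\|U^my-y\|_2=O(s^4\sqrt{\theta_N/\varepsilon})$.

The sum of the $m_{ij}$ along a closed walk is congruent to its length. So $H$ contains the residue of the period of $G$, and hence contains $\psi(j)$ for every $j\in C(1)$. By (5) we have, pointwise,
$$y\le\sum_j|y_j-U^{\psi(j)}y|+\sum_{m\in H\setminus\{0\}}|U^my-y|.$$
Taking norms gives, with an absolute constant $c'>0$,
$$\eta\ge c's^{-6}\varepsilon^{N-s}\quad\text{if }H=\{0\},\qquad\qquad \eta\ge c's^{-10}\varepsilon^{N-s+1}\quad\text{in all cases.}$$
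If $H\ne\{0\}$ then $s\ge2$. Since $s^{10}2^{-s}$ is bounded, (a) follows.

The same inequalities show that $\eta$ is at least an absolute multiple of $\varepsilon^{N-2}$, unless $s=1$, or $s=q=2$ and $H=\mathbb Z_2$. From now on assume the hypotheses of (b), with $\varepsilon_1$ sufficiently small. Then one of these two cases occurs, for every admissible numbering.

*Step 4: the case $s=1$ is impossible.* Here $\psi=0$ and $\theta_{N-1}\le\varepsilon$, so $Q_{N-1}=O(\sqrt\varepsilon)$. By (5),
$$y\,y_N\le y_N\sum_{j<N}|y_j-y|$$
pointwise. Thus $\langle y,y_N\rangle=O(\sqrt\varepsilon)$. For the parent $i$ of $N$, (8) and (9) give $\|Uy_i-y\|_2=O(\sqrt\varepsilon)$. Consequently
$$a_N+\ell_{iN}^2=1+\|y_i\|_2^2-2\langle y_N,Uy_i\rangle\ge2-O(\sqrt\varepsilon).$$
But (7) bounds the left side by $1+2\varepsilon$, a contradiction.

*Step 5: the case $s=q=2$, $H=\mathbb Z_2$.* Now $\theta_j\le\varepsilon^{N-j+1}$ and $Q_N=O(\sqrt\varepsilon)$. By (5), $\|\min(y,Uy)\|_2\le Q_N$, and so $\langle y,Uy\rangle\le2Q_N$. By (8) and (9), arcs with $\psi(i)\ne\psi(j)$ have $\ell_{ij}=O(\sqrt\varepsilon)$, whereas

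$$\ell_{ij}^2\ge2-O(\sqrt\varepsilon)\qquad\text{if }\psi(i)=\psi(j). \tag{10}$$

Call arcs of the second kind *long*. They exist because $H\neq\{0\}$. They are characterized by $\ell_{ij}>1$, so the notion does not depend on the admissible numbering.

By (7), an arc leaving a state $i<N$ has $\ell^2\le3\varepsilon$. Therefore every long arc starts at $N$, *in every admissible numbering*. Choose a numbering that begins with a shortest path from $\{1,2\}$ to the starting point of a long arc. This path must pass through all of $3,\dots,N$ in order. Hence there is no arc $i\to j$ with $j>i+1$, except possibly $1\to3$.

If $1\to3$ were an arc, then $D_3\le\eta/\varepsilon+\eta$. The recursion for $D_j$ would give $D_N\le(1+2\varepsilon)\theta_N$. Every arc would then have $\ell^2\le1+2\varepsilon$, contrary to (10). So the parent of each $j\ge2$ is $j-1$, and $\psi(j)\equiv j-1 \pmod 2$. The graph is therefore that of a ladder, with the long arcs as flips.

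It remains to bound the probabilities. By (7),
$$a_i+\eta\le(2+2\varepsilon)\varepsilon^{N-i+1}\qquad(i\ge2).$$
With (6) and (10), this shows that each row in $B_N$ gives probability less than $2\varepsilon$ to flips. In the other direction, (6) gives $a_N+\eta\ge\varepsilon(2-O(\sqrt\varepsilon))$ and $a_j+\eta\ge\varepsilon a_{j+1}$. For $j\ge3$ it follows that
$$a_j\ge(2-O(\sqrt\varepsilon))\varepsilon^{N-j+1}-2\eta\ge(2-O(\sqrt\varepsilon))\varepsilon^{N-j+1}.$$
So for $2\le i<N$ and $p\in B_i$ we have $p_{i+1}\le(a_i+\eta)/a_{i+1}<2\varepsilon$. ∎

## 4. The exact rate

We first estimate $\lambda_*$. For $z\ge1$ we have $F(z)\ge z^2F(1)$. Thus $\lambda_*^2\ge F(1)\ge(1-\frac12\varepsilon^{N-1})^2$, and

$$\lambda_*\ge1-\tfrac12\varepsilon^{N-1},\qquad z_*\le1+\varepsilon^{N-1}. \tag{11}$$

On $[1,z_*]$ we have $F'=2+O(\varepsilon)$ and $F'\ge1$. The mean value theorem gives $1-\lambda_*=(\frac12+O(\varepsilon))\varepsilon^{N-1}$.

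Below, $X_t$ is the controlled chain and $E_j$ denotes expectation with $X_0=j$. Let $\tau=\min\{t\ge0:X_t=2\}$. For $X_0=2$, let $R$ be the first return time to state $2$.

**Lemma 4.** *For $N\ge3$ and $\varepsilon\le\frac12$, the rate $\lambda_*$ is attained by a process with two actions and zero rewards.*

**Proof.** State $1$ moves to $2$. In a state $i\ge2$, the *climbing* action moves to $\min(i+1,N)$ with probability $\varepsilon$. With probability $1-\varepsilon$ it moves to $1$ if $i$ is even, and to $2$ if $i$ is odd. State $2$ has a second action, which moves to $1$ with certainty.

Use the climbing action everywhere. Starting from $2$, let $J$ count the $\varepsilon$-moves before the first other move. Then $P(J=j)=(1-\varepsilon)\varepsilon^j$, and
$$R=2\lfloor J/2\rfloor+2\quad(J\le N-3),\qquad R=2\lfloor N/2\rfloor+J-(N-2)\quad(J\ge N-2).$$
Hence $E[z^R;R\text{ even}]=F(z)$. Define
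$$x_i(n)=-E_i[\lambda_*^{\,n-\tau};\ n-\tau\text{ even}],$$
which is finite since $\varepsilon z_*<1$. For $i\ne2$, the recursion (4) holds by the Markov property.

Consider state $2$. For odd $n$, the second action gives $x_2(n-2)=0=x_2(n)$. This is maximal because $x\le0$. For even $n$, climbing gives $-\lambda_*^nF(z_*)=-\lambda_*^n=x_2(n)$, and the second action gives the smaller value $-\lambda_*^{n-2}$. So $x$ solves (4) and has rate $\lambda_*$. ∎

Now consider an arbitrary ladder with $\varepsilon\le1/60$. For every strategy and $1\le z\le2$,

$$E_jz^\tau\le z^{2(j-2)}\quad(j\ge2),\qquad E_1z^\tau=z. \tag{12}$$

Indeed, let $h(j)$ denote the right-hand sides. Take a row at $j\ge3$ whose rare arcs have probability $p\le1/15$. Then $z$ times the expected next value of $h$ is at most $h(j)\big(pz^3+(1-p)/z\big)$. This is at most $h(j)$, because $p(1+z+z^2+z^3)\le1$. So $z^th(X_t)$, stopped at $\tau$, is a supermartingale, and (12) follows.

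In particular, for every strategy,

$$R\ge2,\qquad P(R=2)\ge1-2\varepsilon,\qquad E[2^R;R>2]\le16\varepsilon. \tag{13}$$

Fix a *climbing policy*, that is, a choice of a row containing a rare arc in each state $i\ge2$. For this policy put $\Phi(z)=E[z^R;R\text{ even}]$.

**Lemma 5.** *In a ladder with $\varepsilon\le1/60$ we have $\Phi(z_*)\le1$.*

**Proof.** Write $z=z_*$. Let $m_j=z$ for odd $j$ and $m_j=1$ for even $j$. With congruences modulo $2$, put
$$\alpha_j=E_j[z^\tau;\tau\equiv j],\qquad\alpha_j'=E_j[z^\tau;\tau\not\equiv j].$$
The event $\tau\not\equiv j$ means that an odd number of flips occurs before state $2$ is reached. For $j=1,2$ we have $\alpha_j=m_j$ and $\alpha'_j=0$. For $j\ge3$, (11) and (12) give

$$\alpha_j+\alpha_j'\le1+4(j-2)\varepsilon^{N-1}\le2. \tag{14}$$

Let $\zeta$ be the time at which the first flip is completed. Regard a flip as a move to a new state $N+1$. Put $h(j)=(4\varepsilon)^{N+1-j}$ for $j\ge3$, and $h(1)=h(2)=0$. Since $z(\frac12+4\varepsilon)\le1$, the process $z^th(X_t)$ stopped at $\min(\zeta,\tau)$ is a supermartingale. Thus $E_j[z^\zeta;\zeta\le\tau]\le h(j)$.

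This has two consequences. First, with (14), $\alpha_j'\le2h(j)$. Second, from any state the probability of no flip before $\tau$ is at least $\frac12$. By climbing straight to $N$, flipping, and not flipping again, we get $\alpha_j'\ge\frac12\varepsilon^{N+1-j}$ for $j\ge3$. As $16(j-2)\varepsilon^{j-2}\le1$, (14) now yields

$$\alpha_j+\tfrac12\alpha_j'\le m_j\qquad\text{for all }j. \tag{15}$$

We next show that

$$\alpha_N\le\frac{z(1-\varepsilon)m_{N+1}}{1-\varepsilon^2z^2}. \tag{16}$$

The chosen row $p$ at $N$ contains exactly one flip $N\to j$, and $\varepsilon\le p_j<2\varepsilon$. Its other arcs lead to states $l$ with $m_l=m_{N+1}$.

Suppose $j=N$. Then
$$\alpha_N=zp_N\alpha_N'+z\sum_{l\ne N}p_l\alpha_l,\qquad \alpha'_N=zp_N\alpha_N+z\sum_{l\ne N}p_l\alpha'_l .$$
By (15),
$$(1-z^2p_N^2)\alpha_N=z\sum_{l\ne N}p_l(\alpha_l+zp_N\alpha_l')\le z(1-p_N)m_{N+1}.$$
The function $(1-t)/(1-z^2t^2)$ decreases on $[0,2\varepsilon]$, so (16) follows.

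Suppose instead $j\ne N$. Then $j\le N-2$ and $\alpha_j'\le128\varepsilon^3$. Hence
$$\alpha_N\le z\big(256\varepsilon^4+(1-\varepsilon)m_{N+1}\big)\le z(1-\varepsilon)m_{N+1}(1+\varepsilon^2),$$
which also implies (16).

Finally, for $3\le i<N$ the arc $i\to i+1$ has probability at least $\varepsilon$, and all arcs from $i$ lead to states of the parity of $i+1$. So (15) gives
$$\alpha_i\le z\big(\varepsilon\alpha_{i+1}+(1-\varepsilon)m_{i+1}\big).$$
For $i=2$ the same inequality holds with $\Phi(z)$ on the left. Substituting successively and using (16), we find $\Phi(z)\le F(z)=1$. ∎

**Lemma 6.** *In a ladder with $\varepsilon\le1/60$, every solution of (4) has rate at most $\lambda_*$.*

**Proof.** Suppose the rate exceeds some $\mu>\lambda_*$. Take $\xi$ from Lemma 2 and put $b(n)=\xi_2(n)$.

For fixed $n\le0$, the process $\xi_{X_t}(n-t)$ is a martingale under a strategy that uses maximizing rows. Under the climbing policy it is a supermartingale. Since $\mu>\frac12$, (12) justifies stopping at $\tau$ or $R$. We obtain

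$$b(n)=E\,b(n-R)\ \text{ for a strategy depending on } n,\qquad b(n)\ge E\,b(n-R)\ \text{ for climbing.} \tag{17}$$

Similarly $\xi_j(0)=E_jb(-\tau)$ for a suitable strategy. Since $\xi(0)$ is nonconstant, so is $b$.

*The sequence $b$ oscillates.* Put
$$\Delta(n)=b(n)-b(n-1),\qquad \gamma(n)=b(n)-b(n-2),\qquad \Gamma(n)=\sup_{t\ge0}2^{-t}|\Delta(n-t)|<\infty.$$
By (17), $\gamma(n)=-E\sum_{t=2}^{R-1}\Delta(n-t)$. Hence (13) gives
$$|\Delta(n)+\Delta(n-1)|=|\gamma(n)|\le16\varepsilon\,\Gamma(n).$$
For $t\ge1$ it follows that
$$2^{-t}|\Delta(n-t)|\le2^{-t}(1+16\varepsilon)\Gamma(n-t+1)\le\tfrac23\Gamma(n).$$
Therefore $\Gamma(n)=|\Delta(n)|$. As $\Gamma(0)>0$, the $\Delta(n)$ are nonzero and alternate in sign.

Shift time by one step if necessary, and subtract a constant from $b$. We may then assume that $b(0)=0$, and that $\Delta(n)>0$ precisely for even $n$. The relations (17) are preserved, and $|b(n)|\mu^{-n}$ remains bounded.

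*The even terms are nonnegative on average.* Since $\Phi(\sqrt2)>1$, Lemma 5 provides $z\in[z_*,\sqrt2]$ with $\Phi(z)=1$. Then $z\mu>1$, so the sums
$$b_0=\sum_{n\le0\text{ even}}z^nb(n),\qquad b_1=\sum_{n\le0\text{ odd}}z^nb(n)$$
converge absolutely. For even $n$, the oscillation gives $b(n-R)\le b(n-2\lfloor R/2\rfloor)$. By (17) and (13),
$$\gamma(n)\le-E\sum_{j=1}^{\lfloor R/2\rfloor-1}\gamma(n-2j)\le4\varepsilon\sum_{j\ge1}4^{-j}\gamma^-(n-2j).$$
Multiply by $z^n$ and sum over even $n\le0$. As $z^2\le2$, we get $\sum z^n\gamma^+(n)\le4\varepsilon\sum z^n\gamma^-(n)$. Thus
$$0\ge\sum_{n\le0\text{ even}}z^n\gamma(n)=(1-z^2)b_0,$$
and so $b_0\ge0$.

*The odd terms give a contradiction.* Let $\nu_t=P(R=t)$ under the climbing policy. Multiply the inequality in (17) by $z^n$ and sum over odd $n<0$:
$$b_1\ge\Phi(z)b_1+E[z^R;R\text{ odd}]\,b_0-\sum_t\nu_tz^td_t,\qquad d_t=\sum_{\substack{-t<m\le0\\ m\equiv t+1\ (\mathrm{mod}\ 2)}}z^mb(m).$$
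Since $\Phi(z)=1$ and $b_0\ge0$, this forces $\sum_t\nu_tz^td_t\ge0$.

On the other hand, $z^2d_2=-z\Delta(0)$. From $\Gamma(0)=\Delta(0)$ we get $|b(m)|\le2^{-m}\Delta(0)$, and so
$$z^t|d_t|\le\frac{2^t\Delta(0)}{2/z-1}\le3\cdot2^t\Delta(0).$$
By (13),
$$\sum_t\nu_tz^td_t\le\big(-(1-2\varepsilon)+48\varepsilon\big)\Delta(0)<0,$$
a contradiction. ∎

**Proof of Theorem 1.** The lower bounds follow from (11) and Lemma 4. The expansion of $\lambda_*$ was derived after (11).

Let $c=\frac12\min(c_1,1)$. On a closed class consisting of one state, $x$ vanishes. On a closed class with $N'\ge2$ states, Lemma 3(a) bounds the rate by $1-c\varepsilon^{N'-1}$. Lemma 1 now gives (a).

Let $\varepsilon\le\varepsilon_0:=\min(\varepsilon_1,1/60,2c)$. Suppose first that $G$ is not strongly connected. Then each closed class has rate at most
$$1-c\varepsilon^{N-2}\le1-\tfrac12\varepsilon^{N-1}\le\lambda_*,$$
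and Lemma 1 applies. Suppose next that $G$ is strongly connected and the rate exceeds $\lambda_*$. By (11) and Lemma 3(b) with $\sigma=\lambda_*$, the system is a ladder. This contradicts Lemma 6. ∎

## 5. Games with perfect information

**Proof of Theorem 2.** The reduction of Section 2 carries over. For each pair $(k,l)$, the term not involving $e(n)$ is identically zero, or eventually positive, or eventually negative. In the last two cases it stays away from zero. Since $e(n)\to0$, for large $n$ we may delete every $k$ for which some $l$ gives a negative term, and then every remaining pair with a positive term. This leaves $x(n+1)=Tx(n)\to0$, where $(Tx)_i$ is a maximum of minima of expressions $px$.

*Upper bound* (following [11]). The map $T$ is monotone, positively homogeneous, and commutes with adding constants. For $A\subset S$, each coordinate of $T1_A$ is either $1$ or at most $1-\varepsilon$. Let $W(A)$ be the set where it equals $1$. By induction, $T^t1_A$ equals $1$ on $W^t(A)$ and is at most $1-\varepsilon^t$ elsewhere.

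Take $A=\{i:x_i(n)>0\}$, and suppose it is nonempty. On $W^t(A)$ we have $x(n+t)\ge\min_{i\in A}x_i(n)>0$. Since $x(n)\to0$, the sets $W^t(A)$ become empty. No set can repeat before this happens, so $W^{2^N}(A)=\emptyset$. From $x(n)\le\|x^+(n)\|1_A$ we obtain
$$\|x^+(n+2^N)\|\le(1-\varepsilon^{2^N})\|x^+(n)\|.$$
This also holds trivially if $A$ is empty. The map $x\mapsto-T(-x)$ has the same properties as $T$, which gives the same bound for $x^-$.

*Lower bound.* We use the antichain construction of long periodic orbits of min-max functions (see [8]) as a clock, and let one extra state damp it.

Let $A_0,\dots,A_{L-1}$ be the subsets of $\{1,\dots,N-1\}$ of size $\lfloor(N-1)/2\rfloor$, and put $A_L=A_0$. Choose $j_t\in A_t$. Define
$$M_t(x)=\min_{j\in A_t}x_j\quad(t\le L-2),\qquad M_{L-1}(x)=\min_{j\in A_{L-1}\cup\{N\}}x_j,$$
and
$$(Tx)_j=\max_{t:\,j\in A_{t+1}}M_t(x)\quad(j<N),$$
$$(Tx)_N=\max_{t\le L-2}\min\big\{M_t(x),\ \varepsilon x_N+(1-\varepsilon)x_{j_t}\big\}.$$
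This is the operator of a game with zero rewards whose positive probabilities are at least $\varepsilon$.

Start from $x(0)=1_{A_0}$. No $A_t$ contains another, so at time $t\le L-1$ only $M_t$ is nonzero. Induction gives
$$x(t)=1_{A_t}+(1-\varepsilon^t)1_{\{N\}}\quad(0\le t\le L-1),\qquad x(L)=(1-\varepsilon^{L-1})x(0).$$
By homogeneity, $x(n)\to0$ with rate $(1-\varepsilon^{L-1})^{1/L}$. ∎

## 6. Concluding remarks

**A single matrix.** Let $P$ be a stochastic matrix of order $N\ge3$ with positive entries at least $\varepsilon$. Apply Theorem 1(a) to the real and imaginary parts of an eigenvector. Every eigenvalue of modulus less than one then has modulus at most $1-c\varepsilon^{N-1}$. For stochastic matrices this improves the gap $\varepsilon^{12N}/(4N^3)$ of [1].

The order is optimal, even for primitive matrices. For the climbing policy of Lemma 4, the function $\Psi(z)=E(-z)^R$ is given by (3) with $1+\varepsilon z$ in place of $1-\varepsilon^2z^2$. It satisfies $\Psi(1)=1-2\varepsilon^{N-1}/(1+\varepsilon)$ and $\Psi(z)\ge z\Psi(1)$ for $z\ge1$. So $\Psi(z)=1$ for some $z\in(1,1/\Psi(1)]$. The vector $(E_j(-z)^\tau)_j$ then has eigenvalue $-1/z$, of modulus at least $1-2\varepsilon^{N-1}$.

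**Uniformity.** The uniformity in the starting vector noted in [11] is retained. Fix $T$ in (4) and $\lambda>\rho(N,\varepsilon)$. The vectors whose orbit tends to zero form an invariant cone, which is closed because $T$ is nonexpansive. Each unit vector of this cone satisfies $\|T^nx\|<\lambda^n$ for some $n\ge1$. By compactness finitely many values of $n$ suffice. Hence $\|T^nx\|\le C\lambda^n\|x\|$ on the whole cone, with $C$ depending only on $T$ and $\lambda$.

**Limitations.** The results concern the ultimate rate under assumption (2). They do not bound the time before (1) reduces to (4). The constants $c$ and $\varepsilon_0$ supplied by the proof are small, and we have not optimized them. We do not know whether $\rho(N,\varepsilon)=\lambda_*$ for all $\varepsilon\le\frac12$.
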